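# Error Exponents of Memoryless Channels with O(1)-Bit Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study fixed-length coding over memoryless channels when the receiver may return only a constant number of noiseless bits during the whole block. The constant may be large, but does not grow with the blocklength. For every discrete memoryless channel of positive capacity, Gallager's exponent $E_0(\rho)-\rho R$ is then achievable for all $\rho$ up to some $\rho^*>1$. Hence, unless the sphere-packing exponent has a corner or a jump at the critical rate, $O(1)$ bits attain it on an interval below that rate, and match full feedback there.

For product-form channels, which include the erasure and Z channels, and for channels of positive zero-error capacity, we determine the reliability function at every positive rate, apart from one exceptional rate when the zero-error capacity is positive. For the Gaussian channel, with the power constraint imposed between consecutive feedback times, we find exactly the rates at which $O(1)$ bits attain the sphere-packing exponent. For the binary symmetric channel we only bracket this threshold.

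## I. Introduction

How much feedback does it take to make a block code more reliable? Feedback cannot raise the capacity of a memoryless channel [2], so the question concerns the exponent of the error probability.

Alice sends one of $e^{nR}$ messages to Bob in exactly $n$ uses of a channel $W$. At times fixed in advance, Bob returns noiseless symbols totalling at most $B$ bits. Let $E^B(R)$ be the best exponent of the average error probability. We write $E^{\rm none}$ for $B=0$, and $E^{\rm full}$ when Alice sees every output.

### A. Error Exponents with No Feedback and with Full Feedback

For a discrete memoryless channel (DMC) of capacity $C>0$, let
$$E_0(\rho,P)=-\ln\sum_y\Big(\sum_xP(x)W(y|x)^{\frac1{1+\rho}}\Big)^{1+\rho},\qquad E_0(\rho)=\max_PE_0(\rho,P).$$
The random coding and sphere-packing exponents are
$$E_{\rm r}(R)=\max_{0\le\rho\le1}[E_0(\rho)-\rho R],\qquad E_{\rm sp}(R)=\sup_{\rho\ge0}[E_0(\rho)-\rho R].$$
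They bound $E^{\rm none}$ from below and above [3], [4]. The critical rate $R_{\rm crit}$ is the infimum of the rates at which they agree, and $R_\infty$ is the infimum of the rates at which $E_{\rm sp}$ is finite.

The restriction $\rho\le1$ reflects a real obstacle. For binary symmetric channels (BSCs) and Gaussian channels in suitable parameter ranges, $E^{\rm none}=E_{\rm r}<E_{\rm sp}$ on an interval just below $R_{\rm crit}$ [6], [7]. Full feedback can overcome the obstacle [10], [11], although $E^{\rm full}\le E_{\rm sp}$ on $(R_\infty,C)$ for every DMC [9].

### B. Memoryless Channels with O(1)-Bit Feedback

Ruzomberka, Jang, Love and Poor [1] introduced $O(1)$-bit feedback for adversarial channels. They asked whether so little feedback changes a fundamental limit, and whether it can replace full feedback. We take up both questions for the reliability function
$$E^{O(1)}(R)=\sup_{B\ \text{constant}}E^B(R).$$

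### C. Results & Discussion

For $0<s<1$, define
$$\mu_s(x,x')=-\ln\sum_yW(y|x)^{1-s}W(y|x')^s,\qquad F(\rho,P)=\sum_{x,x'}P(x)P(x')\,\mu_{\frac1{1+\rho}}(x,x').$$
The classical zero-rate exponent is $E_{\rm zr}=\max_PF(1,P)$ [4]. It is infinite exactly when the zero-error capacity is positive. Put
$$\bar\rho=\inf\{\rho\ge0:E_0(\rho)\ge E_{\rm zr}\}\in(0,\infty],\qquad E_{\rm sl}(R)=\sup_{0\le\rho\le\bar\rho,\ \rho<\infty}[E_0(\rho)-\rho R].$$
When $E_0$ is concave, $E_{\rm sl}$ is the straight-line bound of Shannon, Gallager and Berlekamp [4]. Call a rate $R>0$ *regular* unless both $E_{\rm zr}=\infty$ and $R=R_\infty$.

**Theorem 1.** *For every DMC of positive capacity and every regular rate $R$,*
$$\sup_{\rho\ge1,\ P}\big[\min\{E_0(\rho,P),F(\rho,P)\}-\rho R\big]\ \le\ E^{O(1)}(R)\ \le\ E_{\rm sl}(R).$$
*The upper bound also holds with $o(\log n)$ bits of feedback.*

**Corollary 1.1 (Full Feedback).** *For every DMC of positive capacity there is a $\rho^*>1$ such that*
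$$E^{O(1)}(R)=E^{\rm full}(R)=E_{\rm sp}(R)$$
*whenever $R_\infty<R<C$ and the supremum defining $E_{\rm sp}(R)$ is attained at some $\rho\le\rho^*$. If $R_{\rm crit}>R_\infty$ and $E_{\rm sp}$ is differentiable at $R_{\rm crit}$, these rates include an interval immediately below $R_{\rm crit}$.*

For example, the BSC with crossover probability $0.01$ has $R_{\rm crit}\approx0.56$ bits. Evaluating Theorem 1 shows that $O(1)$ bits attain $E_{\rm sp}$ at rates above $0.39$ bits, and do not attain it below $0.32$ bits.

For two classes of channels we obtain the whole function. A DMC has *product form* if there are positive functions $a,b$ with $W(y|x)=a(x)b(y)$ whenever $W(y|x)>0$. This class, studied by Csiszár and Narayan [16], contains the $q$-ary erasure channel and the Z channel.

**Theorem 2 (All Rates).** *If a DMC of positive capacity has product form or positive zero-error capacity, then $E^{O(1)}(R)=E_{\rm sl}(R)$ at every regular rate.*

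For the binary erasure channel with erasure probability $\delta\in(0,1)$, this reads
$$E^{O(1)}(R)=\max_{0\le\rho\le\log_2(1+1/\sqrt\delta)}\big[-\ln(\delta+(1-\delta)2^{-\rho})-\rho R\big].$$
It exceeds $E^{\rm none}(R)$ at all small positive rates, since the no-feedback upper bound of [8] leaves the same value at $R=0$ with infinite slope.

The two bounds of Theorem 1 use different Chernoff parameters, $1/(1+\rho)$ and $1/2$. For the Gaussian channel we prove that the first gives the true threshold. At signal-to-noise ratio $A>0$, define
$$D(\gamma,\sigma)=\tfrac12\big[(1-\gamma)^2A+\sigma^2-1-\ln\sigma^2\big],\qquad I(\gamma,\sigma)=\tfrac12\ln\big(1+\gamma^2A/\sigma^2\big).$$
Shannon's sphere-packing exponent [5] is $E_{\rm sp}(R)=\min\{D:I\le R\}$. Let $E_0(\rho)=\min_{\gamma,\sigma}[D+\rho I]$, and let $R(\rho)$ be the value of $I$ at the minimizer. The critical rate is $R(1)$.

**Theorem 3 (Gaussian Channel).** *Suppose that the average power is at most $A$ over each of the blocks into which the feedback times divide the transmission. Let $\rho^*$ be the unique solution in $(1,\infty)$ of*
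$$E_0(\rho)=\frac{A\rho}{(1+\rho)^2}.$$
*For $0<R<\frac12\ln(1+A)$, we have $E^{O(1)}(R)\le E_{\rm sp}(R)$, with equality if and only if $R\ge R(\rho^*)$.*

At $A=10$, the critical rate is about $0.86$ nats and $R(\rho^*)$ is about $0.59$ nats.

It was also asked in [1] whether $B$ must grow as the limit is approached. In our setting the answer is as follows.

**Theorem 4 (Number of Bits).** *Fix a DMC of positive capacity and a rate $R>0$ with $E_{\rm sp}(R)<\infty$.*

*(a) Suppose that $E_{\rm sp}(R)=E_0(\rho,P)-\rho R$ for some $\rho\ge1$ and $P$ with $F(\rho,P)>E_0(\rho,P)$. Then there are $c_1,c_2>0$ such that $E^B(R)\ge E_{\rm sp}(R)-c_1e^{-c_2B}$ for every constant $B$.*

*(b) Suppose that $E_{\rm zr}<\infty$ and $E^{\rm none}(R)<E_{\rm sp}(R)$. Then there are $c_3,c_4>0$ such that $E^B(R)\le E_{\rm sp}(R)-c_3e^{-c_4B}$ for every constant $B$.*

Where both parts apply, $\Theta(\log(1/\epsilon))$ bits are necessary and sufficient to come within $\epsilon$ of $E_{\rm sp}$.

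### D. Related Work

Exponents with full feedback go back to Zigangirov [10] and D'yachkov [11]. A recent preprint of Zong [12] characterizes $E^{\rm full}$ for all DMCs, in general through a limiting game. Burnashev and Yamamoto [13] improve the BSC exponent using noisy feedback of the outputs. Mirghaderi, Goldsmith and Weissman [14] study the Gaussian channel with feedback of positive rate. In all these works the amount of feedback may grow with $n$.

From [1] we take the model, and the idea that Bob selects one of a constant number of sub-codebooks so as to separate his list. We use no theorem of [1]. Our analysis builds on Gallager's list-decoding and expurgation estimates [3].

Our DMC converse follows the two-phase argument of [4], which parallels the "babble-and-push" attack of [17]. Ramsey's theorem was used against limited feedback in [1] and [15]. Lemma 3 is a form of the zero-rate theorem of [4], with a proof based on an idea of Komlós [18] (see also [19]). Sphere packing for feedback codes with fixed types appears in [20]. The Gaussian converse adds a coupling of two signal strengths to an Elias-type argument.

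### E. Organization & Notation

Section II gives the model and Section III the coding scheme. Sections IV and V prove the lower and upper bounds. Corollary 1.1 and two auxiliary computations are in the appendices.

Rates are in nats unless stated otherwise, $[K]=\{1,\dots,K\}$, and $0\cdot\infty=0$. We write $V\ll W$ if $V(y|x)=0$ whenever $W(y|x)=0$. For the Gaussian channel, sums over outputs are integrals.

## II. Channel Model

### A. Channels

A DMC has finite alphabets $\mathcal X,\mathcal Y$ and acts on words by $W(\mathbf y|\mathbf x)=\prod_iW(y_i|x_i)$. The Gaussian channel adds independent standard normal noise to real inputs.

### B. Codes with Feedback

A code has $M=\lceil e^{nR}\rceil$ equiprobable messages, times $0=t_0<t_1<\dots<t_{T+1}=n$, and a feedback alphabet $\mathcal Z$ with $|\mathcal Z|\ge2$ and $T\log_2|\mathcal Z|\le B$.

Block $k$ has length $\ell_k=t_k-t_{k-1}$. In it Alice sends the sub-codeword $\mathcal C_k(m;z_1,\dots,z_{k-1})$. For $k\le T$, Bob then returns a symbol $z_k\in\mathcal Z$ computed from his outputs so far. He decodes at time $n$. All maps are deterministic. On the Gaussian channel, every sub-codeword satisfies $\|\mathcal C_k\|^2\le A\ell_k$.

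### C. Reliability Function

We set $E^B(R)=\limsup_n-\frac1n\ln P_e^*$, where $P_e^*$ is the least average error probability of such a code. Our lower bounds also hold with $\liminf$.

## III. Achievability Scheme

Fix $\rho\ge1$ and an integer $K\ge2$. Put $s=1/(1+\rho)$ and $L=\max\{2,\lceil\rho\rceil\}$, and assume $M>L$. The feedback times are chosen in Section IV-C.

### A. Encoding Function

Let $\mathcal Z=[K]$. Draw words $\mathcal C_1(m)$, and $\mathcal C_k(m;z)$ for $k\ge2$ and $z\in[K]$, all independently. For a DMC the letters are i.i.d. with law $P$. For the Gaussian channel each word is uniform on the sphere of radius $\sqrt{A\ell_k}$. In block $k\ge2$ Alice sends $\mathcal C_k(m;z_{k-1})$.

### B. Feedback Function

Let $\Lambda_k(m)$ be the likelihood of message $m$ after block $k$, with $\Lambda_0\equiv1$. Bob's list is
$$\mathcal L_k=\big\{m:\ |\{m':\Lambda_k(m')\ge\Lambda_k(m)\}|\le L\big\}.$$
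Thus $|\mathcal L_k|\le L$ and $\mathcal L_0=\emptyset$. For two words of equal length, put
$$\beta(\mathbf x,\mathbf x')=\sum_{\mathbf y}W(\mathbf y|\mathbf x)^{1-s}W(\mathbf y|\mathbf x')^s\le1.$$
Bob returns the smallest $z$ that minimizes
$$S_k(z)=\sum_{m,m'\in\mathcal L_k,\ m\ne m'}\beta\big(\mathcal C_{k+1}(m;z),\mathcal C_{k+1}(m';z)\big),$$
where the sum is over ordered pairs.

### C. Decoding

Bob outputs a message that maximizes $\Lambda_{T+1}$.

### D. A Variant for Product-Form Channels

Here we use two input distributions $P,Q$ and the alphabet $\mathcal Z=\{0\}\cup[K]$. The words $\mathcal C_1(m)$ and $\mathcal C_k(m;0)$ are uniform on a type class whose type tends to $P$. The words with $z\in[K]$ are i.i.d. with law $Q$.

If more than $L$ messages have $\Lambda_k>0$, Bob sets $\mathcal L_k=\emptyset$ and returns $0$. Otherwise $\mathcal L_k$ consists of those messages, and he minimizes $S_k$ over $[K]$.

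### E. Relationship to Codes for Adversarial Channels

Bob's choice separates two messages only while both are on his list. A wrong message can enter first and build a lead over the true one. The proof of Lemma 11 in [1] applies the separation from a time at which only the wrong message is known to be listed, and we could not justify that step in the presence of errors. In our analysis this situation produces the parameter $1/(1+\rho)$ in $F$.

## IV. Proofs of the Lower Bounds

### A. Overview of Achievability Proof

We classify each pairwise error by the last time at which one of the two messages was off the list. Being off the list costs exponent $E_0$ per symbol up to that time. We give up the next block. In each later block, Bob's choice yields an exponent close to $F$.

### B. Existence of a Good Code

Let $\mathbf X,\mathbf X'$ be independent random words of block $j$, and put
$$\alpha_j=\sum_{\mathbf y}\big(\mathbb E\,W(\mathbf y|\mathbf X)^s\big)^{1+\rho},\qquad \phi_j=\big(\mathbb E\,\beta(\mathbf X,\mathbf X')^{1/K}\big)^K.$$
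In the variant, $\alpha_j$ refers to the constant-type words and $\phi_j$ to the words with law $Q$.

**Lemma 1.** *For both schemes, the error probability averaged over the codebooks is at most*
$$2K^TL^{2KT}M^\rho\sum_{k=0}^T\ \prod_{j=1}^{k}\alpha_j\prod_{j=k+2}^{T+1}\phi_j .$$

*Proof.* The union bound gives
$$P_e\le\frac1M\sum_{m\ne m'}\sum_{\mathbf y}\min\{\Lambda_{T+1}(m),\Lambda_{T+1}(m')\}.$$
For each term, let $k\in\{0,\dots,T\}$ be the last index with $\{m,m'\}\not\subseteq\mathcal L_k$. The summand is symmetric in $m,m'$, so at the cost of a factor 2 we may assume $m\notin\mathcal L_k$. For $k\le j\le T+1$, define
$$G_j=\sum_{y_1,\dots,y_{t_j}}\Lambda_j(m)^{1-s}\Lambda_j(m')^s\,\mathbb 1\{m\notin\mathcal L_k\}\prod_{k<i<j}\mathbb 1\{m,m'\in\mathcal L_i\},$$
suppressing the dependence on $k,m,m'$. A minimum is at most a weighted geometric mean, so
$$P_e\le\frac2M\sum_k\sum_{m\ne m'}G_{T+1}.\tag{1}$$

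*After time $t_k$.* Since $\beta\le1$, we have $G_{k+1}\le G_k$. Now let $k<j\le T$, and fix $y_1,\dots,y_{t_j}$ and the codebooks of blocks $1,\dots,j$. These determine $\Lambda_j$ and the lists up to $\mathcal L_j$.

If $m,m'\in\mathcal L_j$, summing over the outputs of block $j+1$ contributes a factor at most $\min_zS_j(z)$. The $K$ scores are i.i.d., and $u\mapsto u^{1/K}$ is subadditive. Hence
$$\mathbb E\min_zS_j(z)\le\mathbb E\prod_{z=1}^KS_j(z)^{1/K}\le\big(L^2\,\mathbb E\beta^{1/K}\big)^K=L^{2K}\phi_{j+1}.$$
It follows that
$$\mathbb EG_{j+1}\le L^{2K}\phi_{j+1}\,\mathbb EG_j.\tag{2}$$

*Up to time $t_k$.* In every nonzero term of $G_k$, at least $L$ messages other than $m$ have likelihood at least $\Lambda_k(m)>0$. For the first scheme this is the definition of the list. In the variant, more than $L$ messages have positive likelihood, so all feedback so far was $0$. By the product form and the constant types, their likelihoods are then equal.

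Bound $G_k$ by summing over the at most $K^T$ possible feedback sequences (in the variant there is only one). For a fixed sequence, the codeword prefixes $\mathbf X_1,\dots,\mathbf X_M$ are i.i.d.

Fix $\mathbf y$, and put $\lambda_i=W(\mathbf y|\mathbf X_i)$ and $a=\mathbb E\lambda_1^s$. Condition on $\lambda_m>0$. At least $L-1$ indices outside $\{m,m'\}$ must have $\lambda_i\ge\lambda_m$. This event is independent of $\lambda_{m'}$. By Markov's inequality and a union bound, its probability is at most
$$\min\{1,(Ma\lambda_m^{-s})^{L-1}\}\le(Ma\lambda_m^{-s})^{\rho-1}.$$
Since $1-s-s(\rho-1)=s$, we obtain
$$\sum_{m'\ne m}\mathbb EG_k\le K^T\sum_{\mathbf y}(Ma)^\rho\,\mathbb E\lambda_m^s=K^TM^\rho\prod_{j=1}^k\alpha_j.\tag{3}$$
Combining (1)–(3) proves the lemma. ∎

### C. Combining Intermediate Results

For i.i.d. letters, $\alpha_j=e^{-\ell_jE_0}$ and $\phi_j=e^{-\ell_jF_K}$, where $E_0=E_0(\rho,P)$ and
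$$F_K=-K\ln\sum_{x,x'}P(x)P(x')e^{-\mu_s(x,x')/K}.$$
As $K\to\infty$, $F_K\to F(\rho,P)$, also when the limit is infinite. For fixed $K,T$, Lemma 1 yields a deterministic code with
$$-\ln P_e\ge\min_{0\le k\le T}\big[t_kE_0+(n-t_{k+1})F_K\big]-n\rho R-o(n).\tag{4}$$

*Theorem 1, lower bound.* With equally spaced feedback times, (4) gives the exponent $\frac T{T+1}\min\{E_0,F_K\}-\rho R$. Let $K,T\to\infty$.

*Theorem 2, lower bound.* Values $\rho\le1$ need no feedback, so let $\rho\ge1$. If the zero-error capacity is positive, then $F(\rho,P)=\infty$ for every $P$ of full support. Continuity of $E_0$ in $P$ gives $E^{O(1)}\ge E_{\rm sp}=E_{\rm sl}$.

For a product-form channel,
$$\mu_s(x,x')=-(1-s)\ln a(x)-s\ln a(x')-\ln\sum_{y:\,W(y|x)W(y|x')>0}b(y).$$
Hence $F(\rho,Q)=F(1,Q)$ for all $\rho$. Use the variant, with $P$ attaining $E_0(\rho)$ and $Q$ attaining $E_{\rm zr}$. The uniform law on a type class is at most $(\ell_j+1)^{|\mathcal X|}$ times the corresponding product law, so $\alpha_j\le e^{-\ell_jE_0(\rho)+o(n)}$. As before we achieve $\min\{E_0(\rho),E_{\rm zr}\}-\rho R$, which equals $E_0(\rho)-\rho R$ for $\rho\le\bar\rho$.

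*Theorem 3, lower bound.* Put $F=As(1-s)=A\rho/(1+\rho)^2$. By Appendix C, (4) holds with $E_0=E_0(\rho)$ and $F_K=F-F^2/(2K)$. For $1\le\rho\le\rho^*$ we have $E_0(\rho)\le F$, so we achieve $E_0(\rho)-\rho R$. At $R=R(\rho)$ this is $E_{\rm sp}(R)$. Rates above $R(1)$ need no feedback [5].

*Theorem 4(a).* Fix $K$ with $F_K>E_0$, and put $\theta=E_0/F_K\in(0,1)$. Take $T=\lfloor B/\log_2K\rfloor$ and $t_k=\lfloor(1-\theta^k)n\rfloor$ for $k\le T$. Up to $O(1)$, the bracket in (4) is $nE_0$ for $k<T$, and $nE_0(1-\theta^T)$ for $k=T$. Thus $E^B(R)\ge E_{\rm sp}(R)-E_0\theta^T$. ∎

## V. Proofs of the Upper Bounds

Throughout, $B=o(\log n)$. Each message then has at most $J=2^{B+1}=n^{o(1)}$ sub-codewords over all blocks and feedback sequences. Let $\varepsilon(m,\mathbf y)$ be the probability of error for message $m$ when the code is continued from the output prefix $\mathbf y$.

### A. Overview of Converse Proof

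In a first phase the noise leaves many messages plausible. Two of them are poorly separated whatever feedback follows, and in a second phase the noise confuses these two. On the Gaussian channel, the first phase also gives one of the two a lead.

We use two standard tools. The first is the multicolor Ramsey bound.

**Lemma 2.** *Suppose that $J\ge2$ graphs share a vertex set and none has a clique on $h$ vertices. Then any $J^{Jh}$ vertices include two that are adjacent in none of the graphs.*

The second is a change of measure. Suppose that, under a law $\tilde{\mathbb P}$, $\ln(d\tilde{\mathbb P}/d\mathbb P)$ is at most $b$ plus a centered variable of variance $O(n)$. For large $n$, Chebyshev's inequality gives
$$\tilde{\mathbb P}(\mathcal E)\ge\tfrac12\quad\Longrightarrow\quad\mathbb P(\mathcal E)\ge\tfrac14e^{-b-n^{3/4}}.\tag{5}$$

### B. Discrete Channels

When $E_{\rm zr}<\infty$, let $V_{xx'}$ be the output law proportional to $\sqrt{W(\cdot|x)W(\cdot|x')}$, and put $g(x,x')=D(V_{xx'}\|W(\cdot|x))$.

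**Lemma 3.** *Let $E_{\rm zr}<\infty$ and $\epsilon>0$. There is an $h$, independent of $\ell$, such that any $h$ words of length $\ell$ include two, $\mathbf x$ and $\mathbf x'$, for which both $\sum_ig(x_i,x_i')$ and $\sum_ig(x_i',x_i)$ are at most $\ell(E_{\rm zr}+\epsilon)$.*

The proof is in Appendix B.

**Lemma 4 (Push).** *Let $E_{\rm zr}<\infty$ and $\epsilon>0$. There is an $N=e^{o(n)}$ such that, for every prefix $\mathbf y$ of any length $t$, any $N$ messages include one with*
$$\varepsilon(m,\mathbf y)\ge e^{-(n-t)(E_{\rm zr}+\epsilon)-o(n)}.$$

*Proof.* Consider the portions after time $t$ of the at most $J$ sub-codebooks. For each, join two messages if they violate the conclusion of Lemma 3. By Lemma 2, any $N=J^{Jh}$ messages include a pair $m,m'$ that satisfies it in every sub-codebook.

Continue from $\mathbf y$, drawing each output from $V_{xx'}$, where $x,x'$ are the current inputs of $m,m'$. The log-likelihood ratio of this law against either message is at most $(n-t)(E_{\rm zr}+\epsilon)$ plus a martingale of variance $O(n)$. One of the events $\{\hat m\ne m\}$ and $\{\hat m\ne m'\}$ has probability at least $1/2$. Apply (5). ∎

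Cut the blocks into $O(\sqrt n)$ *pieces* of length at most $\sqrt n$. By the pigeonhole principle, there is a set $\mathcal M_0$ of $e^{nR-o(n)}$ messages that have the same type in each piece, for each feedback sequence. On $\mathcal M_0$, the type of the next piece is therefore a function of the past outputs.

Assign a channel $V_P\ll W$ to each type $P$. For a prefix $\mathbf y$ ending at a piece boundary, let $i(\mathbf y)$ and $d(\mathbf y)$ be the sums over its pieces of $\ell\,I(P,V_P)$ and $\ell\,D(V_P\|W|P)$. Here $\ell$ and $P$ are the length and type of the piece.

**Lemma 5 (Babble).** *Fix $\delta>0$ and a rule that, using only past outputs, stops at a piece boundary. Suppose that for every stopped prefix $\mathbf y$:*

1. *$i(\mathbf y)+\ln N\le n(R-\delta)$;*
2. *any $N$ messages include one with $\varepsilon(m,\mathbf y)\ge e^{d(\mathbf y)-b}$.*

*Then $P_e\ge e^{-b-o(n)}$.*

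*Proof.* Draw $m$ uniformly from $\mathcal M_0$ and send each piece through $V_P$. Let $\tilde\Lambda(\mathbf y|m)$ be the resulting law of the stopped prefix, and $\Lambda(\mathbf y|m)$ its law under $W$. Let $Q(\mathbf y)$ be its law when the outputs in each piece are i.i.d. from $PV_P$.

The piecewise log-likelihood ratios have conditional variance $O(\ell)$, uniformly in $P$ and $V_P$. So with probability $1-o(1)$,
$$\tilde\Lambda\le Q\,e^{i(\mathbf y)+n^{3/4}}\qquad\text{and}\qquad\Lambda\ge\tilde\Lambda\,e^{-d(\mathbf y)-n^{3/4}}.\tag{6}$$
For each $\mathbf y$, fewer than $N$ messages have $\varepsilon(m,\mathbf y)<e^{d(\mathbf y)-b}$. By condition 1 and the first inequality in (6), the probability that (6) holds and $m$ is one of them is at most $e^{n(R-\delta)+n^{3/4}}/|\mathcal M_0|=o(1)$.

Every other pair $(m,\mathbf y)$ satisfying (6) has $\Lambda\varepsilon\ge\tilde\Lambda e^{-b-n^{3/4}}$. Sum over these pairs and divide by $M$. ∎

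*Proof of the upper bounds in Theorems 1 and 2.* Assume $E_{\rm sl}(R)<\infty$. The function $E_{\rm sl}$ is convex, and it is either bounded by $E_{\rm zr}<\infty$ or equal to $E_{\rm sp}$. So it is finite and continuous near the regular rate $R$. Fix $R'<R$ close to $R$.

We use the standard identity $E_0(\rho)=\max_P\min_V[D(V\|W|P)+\rho I(P,V)]$ [21]. The bracket is convex in $V$ and linear in $\rho$. By the minimax theorem, each $P$ has a $V_P\ll W$ with
$$D(V_P\|W|P)+\rho\big(I(P,V_P)-R'\big)\le E_{\rm sl}(R')\quad\text{for all finite }\rho\in[0,\bar\rho].\tag{7}$$
Stop just before the first piece that would make $i(\mathbf y)$ exceed $nR'$, or at time $n$ if there is none. Let $t$ be the stopping time.

If $t=n$, then (7) with $\rho=0$ gives $d(\mathbf y)\le nE_{\rm sl}(R')$. Also, any two messages include one with $\varepsilon=1$.

If $t<n$, then $\bar\rho<\infty$, since otherwise (7) forces $I(P,V_P)\le R'$ in every piece. Moreover $i(\mathbf y)\ge nR'-O(\sqrt n)$. Sum (7) over the pieces with $\rho=\bar\rho$, and use $E_{\rm zr}=E_0(\bar\rho)$:
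$$d(\mathbf y)+(n-t)E_{\rm zr}\le tE_{\rm sl}(R')+(n-t)\big(E_0(\bar\rho)-\bar\rho R'\big)+o(n)\le nE_{\rm sl}(R')+o(n).$$
Using Lemma 4 in this case, we see that Lemma 5 applies with $b=n(E_{\rm sl}(R')+\epsilon)+o(n)$. Let $\epsilon\to0$ and $R'\to R$. ∎

*Proof of Theorem 4(b).* Let $\Gamma=E_{\rm sp}(R)-E^{\rm none}(R)$, and let $w$ be the least positive entry of $W$. Fix $\eta\in(0,1)$ with $\eta\ln(1/w)\le\Gamma/2$. Let $k$ be the first index with $n-t_{k+1}\le\eta(n-t_k)$, and put $u=n-t_k$. Then $u\ge\eta^Bn$. The $\ell=\lfloor(1-\eta)u\rfloor$ symbols after $t_k$ are sent without new feedback.

Fix a prefix $\mathbf y$ of length $t_k$ and any $N=\lceil e^{\ell R}\rceil$ messages. For a given value of the next $\ell$ outputs, order the conditional likelihoods as $\lambda_1\ge\dots\ge\lambda_N$.

Any two inputs share an output, because $E_{\rm zr}<\infty$. So the messages ranked $2j-1$ and $2j$ have a common continuation of probability at least $w^{u-\ell}$, on which one of them is decoded wrongly. Also $\sum_j\lambda_{2j}\ge\frac12\sum_{i\ge2}\lambda_i$. Hence the average of $\varepsilon(m,\mathbf y)$ over the $N$ messages is at least $\frac12w^{u-\ell}$ times the maximum-likelihood error probability of a length-$\ell$ code without feedback. This product is at least
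$$e^{-u(E^{\rm none}(R)+\Gamma/2)-o(n)}.$$

By the minimax argument above, choose $V_P$ with $I(P,V_P)\le R$ and $D(V_P\|W|P)\le E_{\rm sp}(R)$. Stop at $t_k$. Then $i(\mathbf y)+\ln N\le nR-\eta uR+1$, so Lemma 5 gives $E^B(R)\le E_{\rm sp}(R)-\eta^B\Gamma/2$. ∎

### C. The Gaussian Channel

**Lemma 6.** *Let $\tau,s\in(0,1)$, $\sigma>0$ and $0<\gamma_0\le\gamma_1$, with $(1-\tau)I(\gamma_0,\sigma)<R$. Put*
$$\kappa=\frac{\sigma^2}{\gamma_0^2A+\sigma^2},\qquad\Delta=(1-\tau)A\kappa(\gamma_1-\gamma_0),\qquad\xi=\max\{(1-s)^2A\tau,\ \Delta+s^2A\tau\}.$$
*Then $E^B(R)\le(1-\tau)D(\gamma_1,\sigma)+\xi$.*

*Proof.* **Step 1: normalize the energies.** Cut the transmission at time $\lfloor(1-\tau)n\rfloor$. If the cut is inside a block, rotate all sub-codewords of that block by one uniformly random orthogonal map, which Bob undoes. This leaves the error probability unchanged.

The energy of a fixed word on either side of the cut now has variance $O(n)$. By Chebyshev's inequality and a union bound over feedback sequences, there is a rotation for which half the messages always have energy at most $A\times\text{length}+n^{3/4}$ on both sides. Keep those messages.

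Insert one extra channel use before the cut, ignored by Bob, which brings all prefix energies to a common value. The prefix then has length $t=(1-\tau)n+O(1)$ and energy $At+o(n)$.

Call two distinct messages *compatible* if, in every sub-codebook, their portions after the cut have inner product at least $-n^{3/4}$. Their squared distance after the cut is then at most $2A\tau n+o(n)$ along every feedback sequence.

Any $\lceil\sqrt n\rceil$ vectors of squared norm $O(n)$ include two with inner product at least $-n^{3/4}$, since the squared norm of their sum is nonnegative. Let $N=(J+1)^{(J+1)\lceil\sqrt n\rceil}=e^{o(n)}$. By Lemma 2, any $N$ messages include a compatible pair, even if we impose one further inner-product condition of this kind.

**Step 2: fix the feedback.** Send the prefix through the channel $\mathbf x\mapsto\gamma_1\mathbf x+\sigma\mathbf G$, where $\mathbf G$ is standard Gaussian. Each message has a feedback sequence of probability at least $2^{-B}$. One such sequence $\mathbf z$ serves a set $\mathcal M_1$ of $e^{nR-o(n)}$ messages.

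Let $\mathbf x_m$ be the prefix of message $m$ under $\mathbf z$, and let $\mathcal Y_{\mathbf z}$ be the set of output prefixes that produce $\mathbf z$. With $\mathbf Y_m=\gamma_1\mathbf x_m+\sigma\mathbf G$,
$$\mathbb P(\mathbf Y_m\in\mathcal Y_{\mathbf z})\ge2^{-B}\qquad(m\in\mathcal M_1).\tag{8}$$

**Step 3: find a competitor using a weaker signal.** Keep the words $\mathbf x_m$ fixed, and put $\mathbf U_m=\gamma_0\mathbf x_m+\sigma\mathbf G$ with the same noise $\mathbf G$. Let $\mathcal A(\mathbf u)$ be the set of $m\in\mathcal M_1$ for which $\|\mathbf u\|^2$ and $\langle\mathbf u,\mathbf x_m\rangle$ are within $n^{3/4}$ of their means under $\mathbf U_m$. These means are $t(\gamma_0^2A+\sigma^2)+o(n)$ and $t\gamma_0A+o(n)$. We have $m\in\mathcal A(\mathbf U_m)$ with probability $1-o(1)$.

Call two members of $\mathcal A(\mathbf u)$ *partners* if they are compatible and their components orthogonal to $\mathbf u$ have inner product at least $-n^{3/4}$. By Step 1, fewer than $N$ members have no partner.

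For $m\in\mathcal A(\mathbf u)$, the density of $\mathbf U_m$ at $\mathbf u$ is $e^{tI(\gamma_0,\sigma)+o(n)}$ times the centered i.i.d. Gaussian density of variance $\gamma_0^2A+\sigma^2$. So, averaged over $\mathcal M_1$, the probability that $m$ lies in $\mathcal A(\mathbf U_m)$ without a partner is at most
$$Ne^{tI(\gamma_0,\sigma)+o(n)}/|\mathcal M_1|=o(1).$$
Hence each $m$ in a set $\mathcal M_2$, comprising at least half of $\mathcal M_1$, has a partner $m'$ with probability at least $1/2$.

Decomposing along $\mathbf U_m$ shows that a partner has $\langle\mathbf x_m,\mathbf x_{m'}\rangle\ge tA(1-\kappa)-o(n)$. Since $\mathbf Y_m=\mathbf U_m+(\gamma_1-\gamma_0)\mathbf x_m$, with probability at least $1/2$ we have
$$\max_{m'\text{ compatible with }m}\langle\mathbf Y_m,\mathbf x_{m'}\rangle\ge t\gamma_1A-n\Delta-o(n).\tag{9}$$

**Step 4: combine the competitor with the feedback.** The left side of (9) is an $O(\sqrt n)$-Lipschitz function of $\mathbf G$. By Gaussian concentration about the median, (9) holds with probability $1-e^{-\Omega(\sqrt n)}$ once its right side is lowered by $n^{3/4}$.

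For $m\in\mathcal M_2$, let $\mathcal D_m$ be the set of $\mathbf y\in\mathcal Y_{\mathbf z}$ that satisfy this inequality and have $\|\mathbf y\|^2$ and $\langle\mathbf y,\mathbf x_m\rangle$ within $n^{3/4}$ of their means under $\mathbf Y_m$. By (8), $\mathbb P(\mathbf Y_m\in\mathcal D_m)\ge2^{-B-1}$ for large $n$.

On $\mathcal D_m$, the true likelihood $W(\mathbf y|\mathbf x_m)$ equals $\lambda e^{o(n)}$, for a number $\lambda$ independent of $m$ and $\mathbf y$. It also equals $e^{-tD(\gamma_1,\sigma)+o(n)}$ times the density of $\mathbf Y_m$. Therefore
$$\lambda\operatorname{vol}(\mathcal D_m)\ge e^{-tD(\gamma_1,\sigma)-o(n)}.\tag{10}$$
The prefixes have equal energy, so the competitor in (9) has likelihood at least $\lambda e^{-n\Delta-o(n)}$.

**Step 5: push.** Let $m,m'$ be compatible. Continue from $\mathbf y$ with unit-variance outputs of mean $sx+(1-s)x'$, where $x,x'$ are their current inputs. As in Lemma 4, (5) gives
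$$\varepsilon(m,\mathbf y)\ge e^{-(1-s)^2A\tau n-o(n)}\qquad\text{or}\qquad\varepsilon(m',\mathbf y)\ge e^{-s^2A\tau n-o(n)}.$$
So a compatible pair with likelihoods at least $\lambda e^{-o(n)}$ and $\lambda e^{-n\Delta-o(n)}$ contributes at least $\lambda e^{-n\xi-o(n)}$ to $\sum_mW(\mathbf y|\mathbf x_m)\varepsilon(m,\mathbf y)$.

Let $\nu(\mathbf y)$ count the $m\in\mathcal M_2$ with $\mathbf y\in\mathcal D_m$. If $\nu\ge1$, Step 4 supplies one such pair. If $\nu\ge N$, these $\nu$ messages themselves contain $\lfloor\nu/N\rfloor$ disjoint such pairs, because $\Delta\ge0$. There are thus always at least $\nu/(2N)$ disjoint pairs. Integrating over $\mathbf y$ and using (10),
$$P_e\ge\frac{\lambda e^{-n\xi-o(n)}}{2NM}\sum_{m\in\mathcal M_2}\operatorname{vol}(\mathcal D_m)\ge e^{-tD(\gamma_1,\sigma)-n\xi-o(n)}.\qquad∎$$

*Proof of the upper bound in Theorem 3.* Write $R=R(\rho)$, put $s=1/(1+\rho)$, and let $(\gamma,\sigma)$ minimize $D+\rho I$. For small $\tau$, define $\gamma_0=\gamma+O(\tau)$ by $(1-\tau)I(\gamma_0,\sigma)=R-\tau^2$. Taking $\gamma_1=\gamma_0$ and $\tau\to0$ in Lemma 6 gives $E^{O(1)}(R)\le E_{\rm sp}(R)$.

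Now let $\rho>\rho^*$, so that $s<1/2$. Choose $\gamma_1>\gamma_0$ with $\Delta=(1-2s)A\tau$. Then $\xi=(1-s)^2A\tau$. By (11) in Appendix C,
$$(1-\tau)D(\gamma_0,\sigma)=E_{\rm sp}(R)-\tau\big(E_{\rm sp}(R)+\rho R\big)+O(\tau^2),$$
$$D(\gamma_1,\sigma)-D(\gamma_0,\sigma)=-(1-s)\Delta+O(\tau^2).$$
Since $E_{\rm sp}(R)+\rho R=E_0(\rho)$, Lemma 6 gives
$$E^B(R)\le E_{\rm sp}(R)-\tau\big[E_0(\rho)-As(1-s)\big]+O(\tau^2).$$
The bracket is positive and the right side does not depend on $B$. A small fixed $\tau$ therefore gives $E^{O(1)}(R)<E_{\rm sp}(R)$. ∎

## VI. Conclusion

A constant number of feedback bits extends Gallager's exponent beyond $\rho=1$ on every DMC of positive capacity. This determines the reliability function at all regular rates for product-form channels and for channels of positive zero-error capacity. It also gives the exact threshold for sphere packing on the Gaussian channel under a per-block power constraint.

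We have not found the exact threshold for the BSC. Lemma 6 changes the signal strength while keeping the noise fixed, and we know no binary counterpart of this step that is lossless to first order. The Gaussian threshold under a constraint on total energy alone also remains open.

## Appendix A: Proof of Corollary 1.1

By Jensen's inequality,
$$E_0(1,P)=-\ln\sum_{x,x'}P(x)P(x')e^{-\mu_{1/2}(x,x')}\le F(1,P).$$
Equality requires $\mu_{1/2}$ to be constant on the support of $P\times P$. It vanishes on the diagonal, so equality forces $E_0(1,P)=0$. As $C>0$, the inequality is strict for every maximizer of $E_0(1,\cdot)$.

The function $E_0$ is continuous in $(\rho,P)$, and $F$ is lower semicontinuous. By compactness there is a $\rho^*>1$ such that $F(\rho,P)>E_0(\rho)$ for every $\rho\in[1,\rho^*]$ and every maximizer $P$ of $E_0(\rho,\cdot)$. Theorem 1 and the random coding bound then give $E^{O(1)}(R)\ge E_0(\rho)-\rho R$ for all $\rho\le\rho^*$. Together with $E^{O(1)}\le E^{\rm full}\le E_{\rm sp}$ [9], this proves the first claim.

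For $R>R_\infty$ the supremum defining $E_{\rm sp}(R)$ is attained, and the negative of any maximizer is a subgradient. Under the second hypothesis, $E_{\rm sp}'(R_{\rm crit})\ge-1$. By convexity, all subgradients at nearby rates exceed $-\rho^*$. ∎

## Appendix B: Proof of Lemma 3

Fix a large integer $r$. Order the words, and color each pair by its joint type rounded down to multiples of $1/r$. If $h$ is large, Ramsey's theorem gives $2r$ words whose pairs all have one color $\pi$.

Let $a_i$ and $b_i$ be the empirical distributions, at position $i$, of the first $r$ and the last $r$ of these words. Write $\langle\cdot\rangle$ for the average over positions. Then
$$\langle a_i(x)b_i(x')\rangle=\pi(x,x')+O(1/r).$$
The diagonal of a joint type does not depend on the order of the pair. So $\langle a_i(x)^2\rangle$ and $\langle b_i(x)^2\rangle$ both equal $\pi(x,x)+O(1/r)$, and $\langle(a_i(x)-b_i(x))^2\rangle=O(1/r)$. By Cauchy–Schwarz, the joint type of any of the pairs is $\langle a_i\times a_i\rangle+O(r^{-1/2})$.

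The law $\langle a_i\times a_i\rangle$ is symmetric, and $g(x,x')+g(x',x)=2\mu_{1/2}(x,x')$. Under this law, both $g(x,x')$ and $g(x',x)$ therefore have mean $\langle F(1,a_i)\rangle\le E_{\rm zr}$. Since $g$ is bounded, a large $r$ proves the lemma. ∎

## Appendix C: Gaussian Computations

*The minimizer.* The function $D+\rho I$ attains its minimum on $\mathbb R\times(0,\infty)$. With $v=\gamma^2A+\sigma^2$, the stationarity conditions are
$$1-\gamma=\rho\gamma/v,\qquad 1+\rho/v=(1+\rho)/\sigma^2.$$
Their unique solution has $\sigma^2=(1+\rho)\gamma$, where $\gamma\in(0,1]$ solves $(1-\gamma)(A+1/\gamma)=\rho$. Thus
$$R(\rho)=\tfrac12\ln\Big(1+\frac{\gamma A}{1+\rho}\Big).$$
This decreases continuously from capacity to $0$, and $E_{\rm sp}(R(\rho))=E_0(\rho)-\rho R(\rho)$. At the minimizer, with $s=1/(1+\rho)$,
$$\partial_\gamma D=-\rho\,\partial_\gamma I=-(1-s)A\sigma^2/v.\tag{11}$$

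*The root $\rho^*$.* Testing $(\gamma,\sigma)=(\frac12,1)$ gives $E_0(1)\le A/8+\frac12\ln(1+A/4)<A/4$. On $[1,\infty)$, $E_0$ is positive and increasing, while $A\rho/(1+\rho)^2$ decreases from $A/4$ to $0$. So $\rho^*$ exists and is unique.

*The quantities in Lemma 1.* Consider a block of length $\ell$. The cosine $c$ of the angle between a uniform word and a fixed vector has density at most $\sqrt\ell\,(1-c^2)^{(\ell-3)/2}$. Integrating over $\|\mathbf y\|=r\sqrt\ell$ by Laplace's method gives
$$-\frac1\ell\ln\alpha\ge\min_{c,r}\Big[\tfrac12\big(r^2-2\sqrt A\,rc+A-1\big)-\ln r-\tfrac{1+\rho}2\ln(1-c^2)\Big]-o(1).$$
Substituting $\gamma=rc/\sqrt A$ and $\sigma^2=r^2(1-c^2)$ turns the bracket into $D+\rho I$. Hence $\alpha\le e^{-\ell E_0(\rho)+o(\ell)}$.

Two words with cosine $c$ have $\beta=e^{-\ell F(1-c)}$, where $F=As(1-s)$. The standard bound $\mathbb Ee^{\theta c}\le e^{\theta^2/(2\ell)}$ gives $\phi\le e^{-\ell(F-F^2/(2K))}$. ∎
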